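# Refining the Outcome Grid in Distribution Balancing: Efficient Counterfactual Distributions from an Inconsistent First Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal distribution balancing weights of Cai, Fang, Lin and Wu (2024) balance a kernel estimate of the conditional distribution function, with bandwidth $h$ and $p$ covariates, at $J$ outcome thresholds. We ask what happens when $J\asymp n^\gamma$ and nothing else is balanced. We assume strong ignorability, regular covariate and outcome densities on compact supports, and a sufficiently smooth second-order kernel with a positive, polynomially decaying Fourier transform. First, the sampling errors of the $J$ estimates generate a sieve. Consequently, if $Jh^p$ and $n/J$ grow polynomially, the weights converge to the inverse propensity score, whether or not it is smooth. Second, for quadratic dispersion without a sign restriction, the exponent of the threshold $J\approx h^{-p}$ is sharp. Third, suppose that $J$ is above this threshold, that the propensity score and conditional distribution functions have Hölder smoothness $s>p/2$, and that $p/(4s)<\gamma<1/2$. Then the estimator is efficient and the bootstrap is valid, in every dimension and without sample splitting, even if $h$ is fixed and the first step is inconsistent. Finally, if the first-step outcomes are replaced by random numbers and $p/(2s)<\gamma<1$, efficiency above the threshold requires no smoothness of the propensity score.

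**Keywords:** Bandwidth; Counterfactual distribution function; Covariate balance; Random sketch; Semiparametric efficiency.

## 1 Introduction

Quantile treatment effects and stochastic dominance comparisons depend on the distribution functions of the two potential outcomes. Under unconfoundedness, Firpo (2007) and Donald and Hsu (2014) estimate such quantities by inverting an estimated propensity score. Rothe (2010) instead averages a conditional distribution function (CDF) estimated with a higher-order kernel. A third approach chooses weights of minimum dispersion that balance given functions of the covariates; see Hainmueller (2012) and Zubizarreta (2015).

Cai et al. (2024) proposed balancing the Nadaraya–Watson estimate of the conditional CDF at $J$ outcome thresholds. They called the result the optimal distribution balancing weights (ODBW). In their analysis the grid only controls an interpolation error in the outcome, so $J=O(\log n)$. Efficiency rests on two further conditions. The first step must converge faster than $n^{-1/4}$, and their bandwidth restrictions can be met only if $p\le3$. In addition, their Assumption 9(iv) postulates that the balanced functions approximate a transform of the propensity score. The true conditional CDFs need not do this, since they describe the outcome and may span a space of very small dimension.

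This paper asks whether the grid can do the work of both conditions. *If more thresholds are balanced, and nothing else, do the weights learn the propensity score, and does the first step still have to be accurate?*

The answer comes from the estimation error. Even when a new threshold adds nothing to the span of the true CDFs, it adds a new random function of the covariates to the span of the estimates. Once $J$ exceeds $h^{-p}$ by a power of $n$, these functions approximate every smooth function. Write $J\asymp n^\gamma$ and $h\asymp n^{-\eta}$, where $\eta=0$ is a fixed bandwidth. Let $\nu>p$ be the Sobolev index of the kernel, which the user may take as large as desired. Under the assumptions of Section 2.3, the results are as follows.

| Grid exponent | Additional conditions | Conclusion |
|---|---|---|
| $\gamma<p\eta<1$ | Quadratic dispersion, no sign restriction | The weights can miss the inverse propensity score (Theorem 4) |
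| $p\eta<\gamma\le1-\frac p\nu$ | None | The weights converge to it (Theorem 1) |
| $\max\{\frac p{4s},p\eta+\frac p{4\nu}\}<\gamma\le\frac12(1-\frac p\nu)$ | Propensity score and conditional CDFs $s$-smooth | Efficiency and bootstrap validity (Theorems 2 and 3) |
| $\max\{\frac p{2s},p\eta+\frac p{2\nu}\}<\gamma\le1-\frac p\nu$ | Conditional CDFs $s$-smooth; random numbers as first-step outcomes | Efficiency for any propensity score with overlap (Theorem 5) |

Several lines of research are related to ours. Chan et al. (2016), Wang and Zubizarreta (2020), Fan et al. (2023) and Han and Ding (2026) prove efficiency for weights that balance a sieve supplied by the user. Wong and Chan (2018), Hirshberg and Wager (2021) and Gu et al. (2026) avoid smoothness of the propensity score by approximately balancing a whole function class. Balancing fitted outcome models goes back at least to Wu and Sitter (2001), and Jin and Zubizarreta (2025) and Shen et al. (2025) balance learned features after splitting the sample. To our knowledge, no earlier result obtains efficiency by balancing only an inconsistent outcome fit without assuming a link between that fit and the propensity score.

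The mechanism is related to randomized linear algebra. Random combinations of the columns of a matrix capture its leading singular space (Halko et al., 2011). CountSketch forms such combinations by hashing columns into bins with random signs (Clarkson and Woodruff, 2013), and Yang et al. (2017) apply sketches to kernel regression. We show that the ODBW perform a sketch implicitly, with the outcome as the hash. Those results do not apply directly: our sketch has no random signs, its bins depend on the covariates, and its randomness is reused in the final estimator.

Section 2 presents the estimator and the main theory. Section 3 treats quantile effects and placebo outcomes, and Section 4 concludes. Proofs are in the Appendix.

## 2 Distribution Balancing on a Fine Grid

We observe $\mathbf Z_i=(Y_i,D_i,X_i)$, $i\le n$, where $D_i\in\{0,1\}$, $Y_i=Y_i(D_i)$ and $X_i\in\mathcal X=[0,1]^p$. The dimension $p$ is fixed. Let $F_d(y)$ and $F_d(y\mid x)$ be the marginal and conditional CDFs of $Y(d)$, and let $\pi_d(x)=\mathbb P(D=d\mid X=x)$.

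**Assumption 1** (Sampling and strong ignorability). *The vectors $(Y_i(0),Y_i(1),D_i,X_i)$ are i.i.d., $\{Y(0),Y(1)\}\perp\!\!\!\perp D\mid X$, and $c_0\le\pi_1\le1-c_0$ for some $c_0>0$.*

### 2.1 The Estimation Method

Let $q_j=j/J$ and $K_h(x)=h^{-p}K(x/h)$. For each $d$, we use the procedure of Cai et al. (2024) with no auxiliary balance functions.

**Step 1.** Compute
$$\widetilde F_d(y\mid x)=\frac{\sum_{i:D_i=d}1(Y_i\le y)K_h(X_i-x)}{\sum_{i:D_i=d}K_h(X_i-x)}.$$

**Step 2.** Given an interval $\mathcal W$, let $(\widehat w_i)_{D_i=d}$ minimize $\sum_{i:D_i=d}\phi(w_i)$ over $w_i\in\mathcal W$ subject to
$$\sum_{i:D_i=d}w_i\widetilde F_d(q_j\mid X_i)=\sum_{i=1}^n\widetilde F_d(q_j\mid X_i),\qquad j=1,\dots,J.\tag{1}$$

**Step 3.** Set $\widehat F_d(y)=n^{-1}\sum_{i:D_i=d}\widehat w_i1(Y_i\le y)$.

If these quantities do not exist, they are defined arbitrarily.

### 2.2 The Balanced Space

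Condition (1) balances every function in the random space
$$V_d=\operatorname{span}\{\widetilde F_d(q_j\mid\cdot):j\le J\},$$
which contains the constants. Take $d=1$. Let $I_j=\{i:D_i=1,\ q_{j-1}<Y_i\le q_j\}$ be the $j$th *bin*, and let $\widehat g(x)=n^{-1}\sum_iD_iK_h(X_i-x)$. Differencing over $j$ gives
$$\widehat g\,V_1=\operatorname{span}\Big\{\sum_{i\in I_j}K_h(X_i-\cdot):j\le J\Big\}.\tag{2}$$

In the reproducing kernel Hilbert space of $K_h$, a function $u$ is orthogonal to (2) exactly when all its bin sums $\sum_{i\in I_j}u(X_i)$ vanish. The means of these sums may all be zero, but their second moments add up to at least a constant times $n\int u^2$. We show that, with many bins, only a rapidly oscillating $u$ can make every sum vanish. Hence (2) approximates smooth functions.

### 2.3 Asymptotic Properties

We collect the remaining conditions.

**Assumption 2** (Distribution of $X$). *The density $f_X$ is bounded above and away from zero on $\mathcal X$.*

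**Assumption 3** (Distribution of $Y(d)$). *$Y(d)$ has a conditional density $f_d(y\mid x)$ on $[0,1]$ with $\sup_{x,y}|\partial_y^kf_d(y\mid x)|<\infty$ for each $k\ge0$. Its marginal density $f_d(y)$ is bounded away from zero on $[0,1]$.*

**Assumption 4** (Kernel function). *$K$ is a continuous, symmetric, compactly supported probability density. Its Fourier transform satisfies $\widehat K(\xi)\asymp(1+|\xi|^2)^{-\nu}$ for an integer $\nu>p$.*

**Assumption 5** (Dispersion measure). *$\mathcal W$ is a closed interval whose interior contains $[1,1/c_0]$. The function $\phi$ is continuous on $\mathcal W$ and infinitely differentiable in its interior, with $\inf\phi''>0$.*

**Assumption 6** (Bandwidth and grid). *$h\asymp n^{-\eta}$ and $J\asymp n^\gamma$, where $0\le p\eta<\gamma<1$.*

Assumptions 2 and 3 impose no smoothness in $x$. Unlike Cai et al. (2024), we let the bounds on the $y$-derivatives depend on their order.

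Kernels satisfying Assumption 4 are of second order, and they exist for every $p$ and $\nu$. One can multiply the Matérn kernel with transform $(1+|\xi|^2)^{-\nu}$ by $b*b$, where $b\ge0$ is even, smooth and compactly supported, and then normalize. For $p=1$ and $\nu=2$, the Wendland kernel $\frac54(1-|x|)_+^3(1+3|x|)$ also qualifies (Wendland, 2005). The Gaussian and Epanechnikov kernels do not. Some restriction is necessary when $h$ is fixed, because for the Epanechnikov kernel with $h>\sqrt p$ the space (2) consists of polynomials of bounded degree.

Assumption 5 covers quadratic dispersion on $[0,\infty)$ or $\mathbb R$, and entropy on a bounded interval $[0,\bar w]$.

Let $\|\cdot\|$ be the Lebesgue $L_2(\mathcal X)$ norm and $C^s$ the Hölder space of order $s$. Define
$$\delta_s=J^{-s/p}+(Jh^p)^{-\nu/p},\qquad M=J\,(n/J)^{p/(2\nu)}.$$
The first result gives the two basic properties of a sieve, an approximation inequality and an inverse inequality.

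**Proposition 1.** *Suppose Assumptions 1–4 and 6 hold, and fix $s,\epsilon>0$. With probability tending to one:*

*(i) $\inf_{v\in V_d}\|f-v\|\le n^\epsilon\delta_s\|f\|_{C^s}$ for all $f\in C^s$;*

*(ii) $\|\partial^\alpha v\|\le n^\epsilon M^{|\alpha|/p}\|v\|$ for all $v\in V_d$ and $|\alpha|\le\nu$.*

*If $\eta>0$ and the Fourier condition is weakened to $K(0)>0$, then still $\inf_{v\in V_d}\|f-v\|=o_p(1)$ for each bounded measurable $f$.*

For fixed $h$ and $s\le\nu$, part (i) gives the rate $J^{-s/p}$ of splines up to $n^\epsilon$. The last statement shows that the spanning effect also occurs for the Epanechnikov kernel with a shrinking bandwidth. We next turn to the weights.

**Theorem 1.** *Suppose Assumptions 1–6 hold and $\gamma\le1-p/\nu$. Then Step 2 has a unique solution with probability tending to one, and*
$$\frac1n\sum_{i:D_i=d}\Big\{\widehat w_i-\frac1{\pi_d(X_i)}\Big\}^2=o_p(1),\qquad \sup_y|\widehat F_d(y)-F_d(y)|=o_p(1).$$

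The conclusion holds even if the outcome is independent of $X$, when every true conditional CDF is constant in $x$. For the limit distribution, recall the efficient influence function (Hahn, 1998; Firpo, 2007)
$$\psi_d(y,\mathbf Z)=\frac{1(D=d)}{\pi_d(X)}\{1(Y\le y)-F_d(y\mid X)\}+F_d(y\mid X)-F_d(y).$$
Let $\mathbb F=(\mathbb F_0,\mathbb F_1)$ be the centered Gaussian process with the covariance of $(\psi_0,\psi_1)$. Write $\mathbf F=(F_0,F_1)$ and $\widehat{\mathbf F}=(\widehat F_0,\widehat F_1)$.

**Theorem 2.** *Suppose Assumptions 1–6 hold, $\pi_1\in C^s$, $\sup_{d,y}\|F_d(y\mid\cdot)\|_{C^s}<\infty$, and*
$$\max\Big\{\frac p{4s},\ p\eta+\frac p{4\nu}\Big\}<\gamma\le\frac12\Big(1-\frac p\nu\Big).\tag{3}$$
*Then $\max_i|\widehat w_i-1/\pi_{D_i}(X_i)|=o_p(1)$ and, for every $\epsilon>0$,*
$$\sup_y\Big|\widehat F_d(y)-F_d(y)-\frac1n\sum_{i=1}^n\psi_d(y,\mathbf Z_i)\Big|=O_p\Big\{n^\epsilon\Big(\delta_s^2+\frac Mn\Big)\Big\}.\tag{4}$$
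*This remainder is $o_p(n^{-1/2})$, and $\sqrt n(\widehat{\mathbf F}-\mathbf F)\Rightarrow\mathbb F$ in $\ell^\infty([0,1])^2$.*

**Remark 1.** If $s>p/2$ and $p\eta<1/2$, any $\gamma$ strictly between $\max\{p/(4s),p\eta\}$ and $1/2$ satisfies (3) for large $\nu$. There is no restriction on $p$. When $h$ is fixed, the first step generally converges to the wrong function, yet $\widehat F_d$ is efficient. For example, with $p=1$, $s=2$ and the Wendland kernel above, every fixed bandwidth works for $1/8<\gamma\le1/4$.

**Remark 2.** The solution in Theorem 2 is interior to $\mathcal W$. By convexity, Theorems 2 and 3 therefore also hold for entropy on $[0,\infty)$.

### 2.4 Bootstrap Inference

Let $\widehat{\mathbf F}^b$ be obtained by repeating Steps 1–3, with the same $h$ and $J$, on a sample of size $n$ drawn with replacement. Resampling changes the noise that generates $V_d$, so the balanced space changes as well. This does not affect the limit.

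**Theorem 3.** *Under the conditions of Theorem 2, $\sqrt n(\widehat{\mathbf F}^b-\widehat{\mathbf F})\Rightarrow\mathbb F$ conditionally on the data, in probability.*

### 2.5 Coarse Grids

The requirement $\gamma>p\eta$ cannot be relaxed to a smaller exponent.

**Theorem 4.** *Let $K$ satisfy Assumption 4, $\phi(w)=w^2$ and $\mathcal W=\mathbb R$. There is a distribution satisfying Assumptions 1–3, with infinitely differentiable $f_X$, $\pi_1$ and $f_d(y\mid x)$ and with $\pi_1$ nonconstant, for which the following holds. If $h\asymp n^{-\eta}$ and $2\le J\le n^\gamma$ with $\gamma<p\eta<1$, then:*

*(i) $n^{-1}\sum_iD_i(\widehat w_i-2)^2=o_p(1)$;*

*(ii) if $\eta\le1/(p+4)$, then $h^{-2}\{\widehat F_1(y)-F_1(y)\}\to b_0\,y(1-y)$ in probability for each $y\in[0,1]$, where $b_0\ne0$;*

*(iii) if $J=O(\log n)$, then (i) and (ii) also hold for $\mathcal W=[0,\infty)$.*

Consider this example with $p\le3$ and the usual bandwidth $h\asymp n^{-1/(p+4)}$. For $\gamma<p/(p+4)$, the error is of exact order $n^{-2/(p+4)}$. For $p/(p+4)+p/(4\nu)<\gamma\le\frac12(1-p/\nu)$, the same estimator is efficient. Only the number of thresholds has changed. Theorem 4 does not contradict Cai et al. (2024), because their Assumption 9 fails in the example.

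## 3 Applications

### 3.1 Inference for Quantile Treatment Effects

Let $Q_d$ be the quantile function of $F_d$ and let $\Delta=Q_1-Q_0$. Define $\widehat\Delta$ and $\widehat\Delta^b$ in the same way from $\widehat{\mathbf F}$ and $\widehat{\mathbf F}^b$.

**Proposition 2.** *Under the conditions of Theorem 2, for $0<a<b<1$,*
$$\sqrt n\{\widehat\Delta(\tau)-\Delta(\tau)\}\Rightarrow\frac{\mathbb F_0(Q_0(\tau))}{f_0(Q_0(\tau))}-\frac{\mathbb F_1(Q_1(\tau))}{f_1(Q_1(\tau))}\quad\text{in }\ell^\infty([a,b]).$$
*The process $\sqrt n(\widehat\Delta^b-\widehat\Delta)$ has the same limit conditionally on the data, in probability.*

### 3.2 Balancing a Placebo Outcome

Proposition 1 does not require the outcome to carry any information about $X$. This suggests drawing i.i.d. uniform variables $U_i$ on $[0,1]$, independently of the data, and using them in place of $Y_i$ in Step 1. Steps 2 and 3 are unchanged. Denote the resulting estimator by $\widehat{\mathbf F}^U$.

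**Theorem 5.** *Suppose Assumptions 1, 2 and 4–6 hold. Let $Y(d)$ be real valued with $\sup_{d,y}\|F_d(y\mid\cdot)\|_{C^s}<\infty$, and let*
$$\max\Big\{\frac p{2s},\ p\eta+\frac p{2\nu}\Big\}<\gamma\le1-\frac p\nu.$$
*Then $\widehat F_d^U$ is asymptotically linear with influence function $\psi_d$, uniformly in $y$, and $\sqrt n(\widehat{\mathbf F}^U-\mathbf F)\Rightarrow\mathbb F$ in $\ell^\infty(\mathbb R)^2$.*

**Remark 3.** The conditions can be met for every $s>p/2$, and outcomes may be discrete. The proof gives the $\sqrt n$ rate uniformly over propensity scores satisfying Assumption 1. For $s<p/2$ no estimator achieves this (Robins et al., 2009). The smoothness level $p/2$ is known from approximate balancing (Hirshberg and Wager, 2021). Here it is reached by exact balance, with nonnegative weights allowed as a constraint and no regression adjustment. By comparison, the exact-balance theory of Han and Ding (2026) allows $o(\sqrt n)$ functions, which calls for $s>p$ when no approximation rate is available for the propensity score.

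## 4 Conclusion

In distribution balancing, the number of outcome thresholds acts as a smoothing parameter for the covariates. Below $h^{-p}$, the estimator can retain the bias of its first step. In the ranges above $h^{-p}$ studied here, the noise of that step generates a sieve that recovers the inverse propensity score and, under the stated smoothness conditions, gives efficiency.

We do not claim that the upper limits on $\gamma$ are sharp. The results are asymptotic, and they concern the exact solution of (1), which becomes ill conditioned as $Jh^p$ grows. Finite-sample behavior remains to be studied, as does the question of whether Theorem 5 holds with the actual outcomes in Step 1.

# Appendix

The two arms are symmetric, so we treat $d=1$ and drop the subscript. Put
$$w=1/\pi,\qquad F_y=F(y\mid\cdot),\qquad R_y=1(Y\le y)-F_y(X),\qquad r=n/J.$$
After rescaling $K$, we may assume $h\le1$. In all our results, $r$ and $nh^p$ exceed a positive power of $n$.

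To cover the bootstrap, give observation $i$ a nonrandom integer multiplicity $\omega_i\in[0,\log n]$, with $\sum_i\omega_i=n$. The original sample has $\omega_i=1$. All sums defining the estimator carry these multiplicities, and the bounds below are uniform in $\omega$. Write
$$\mathbb P_nf=\frac1n\sum_i\omega_if(\mathbf Z_i),\qquad\langle u,v\rangle_n=\mathbb P_n(Duv),\qquad\|v\|_n^2=\langle v,v\rangle_n.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\epsilon B$ w.o.p. for every $\epsilon>0$. When a bound is stated for all functions or vectors, the exceptional event is common to all of them.

We use Bernstein's inequality in the following form (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for Hilbert spaces). Let $A_i$ be independent centered operators between separable Hilbert spaces, with $\|A_i\|\le b$. Suppose that $\|\sum\mathbb EA_iA_i^*\|$ and $\|\sum\mathbb EA_i^*A_i\|$ are at most $\sigma^2$, and that $\operatorname{tr}\sum\mathbb EA_i^*A_i\le n^C\sigma^2$. Then
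$$\Big\|\sum_iA_i\Big\|\prec\sigma+b.\tag{A.1}$$
The trace condition is immediate in each application.

## A Proof of Proposition 1

On the Sobolev space $H^\nu=H^\nu(\mathcal X)$, define the Hilbert norms
$$\|v\|_{[t]}^2=\sum_{|\alpha|\le\nu}t^{2|\alpha|}\|\partial^\alpha v\|^2,\qquad0<t\le1.$$

**Lemma 1.** *The following hold for all $v\in H^\nu$, with constants independent of $t$ and $h$.*

*(i) $\|v\|_\infty\le Ct^{-p/2}\|v\|_{[t]}$.*

*(ii) $\|v\|_{[t]}\le C\{\|v\|+(t/h)^\nu\|v\|_{[h]}\}$ for $t\le h$.*

*(iii) The reproducing kernel Hilbert space $\mathcal H$ of $K_h$ on $\mathcal X$ is $H^\nu$, and $\|v\|_{\mathcal H}\asymp\|v\|_{[h]}$.*

*(iv) W.o.p., $c\le\widehat g\le C$ on $\mathcal X$, and $\|\widehat gv\|_{[t]}\asymp\|v\|_{[t]}$ for all $t\le h$.*

**Proof.** Part (i) is the Sobolev embedding on a subcube of side $t$. Part (ii) is the interpolation inequality for intermediate derivatives.

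For (iii), the squared norm on $\mathbb R^p$ is a constant times $\int|\widehat v(\xi)|^2/\widehat K(h\xi)\,d\xi$. The norm on $\mathcal X$ is the least norm of an extension (Wendland, 2005, Chapter 10). Now use Assumption 4 and Stein's extension operator, which is bounded on each of $H^0,\dots,H^\nu$.

For (iv), Assumption 4 gives $K(0)>0$ and, since $\nu>p$, also $K\in C^\nu$. Partition $\mathcal X$ into cubes whose side is a small multiple of $h$. W.o.p., the treated units in each cube have $\mathbb P_n$-mass of order $h^p$. Hence $\widehat g\ge c$ and $|\partial^\alpha\widehat g|\le Ch^{-|\alpha|}$ for $|\alpha|\le\nu$. The same derivative bounds follow for $1/\widehat g$, and Leibniz's rule completes the proof. □

Let $\Phi_t(x)$ represent evaluation at $x$ in the norm $\|\cdot\|_{[t]}$. By Lemma 1(i), it satisfies the following conditions with $N=t^{-p}$, where $|\cdot|$ denotes the Hilbert norm:
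$$\sup_x|\Phi(x)|^2\le CN,\qquad\int_{\mathcal X}\langle\Phi(x),u\rangle^2dx\le C|u|^2\quad\text{for all }u.\tag{A.2}$$

**Lemma 2.** *Let $N=t^{-p}\le n$, and let $\zeta$ be a nonrandom function of $\mathbf Z$ with $|\zeta|\le C$. For all $v\in H^\nu$,*
$$(\mathbb P_n-\mathbb P)(\zeta v^2)\prec\sqrt{N/n}\,\|v\|_{[t]}^2,\qquad(\mathbb P_n-\mathbb P)(\zeta v)\prec\sqrt{N/n}\,\|v\|_{[t]}.$$
*The second bound is uniform in $y$ for $\zeta=Da(X)R_y$, where $a$ is nonrandom and $|a|\le C$.*

**Proof.** Apply (A.1) to the centered averages of $\zeta\Phi_t\otimes\Phi_t$ and $\zeta\Phi_t$. By (A.2), both have $\sigma^2\prec N/n$ and $b\prec N/n$.

For uniformity, take a union bound over a $y$-grid of mesh $n^{-2}$. Each grid interval contains $O_\prec(1)$ treated outcomes, and $F_y$ is Lipschitz in $y$. The error between grid points is therefore $O_\prec(\|v\|_\infty/n)$. □

The next lemma is the main probabilistic step. Condition on the bins $I_1,\dots,I_J$. Assumptions 1–3 give
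$$\beta_j:=\mathbb P(D=1,\ q_{j-1}<Y\le q_j)\asymp1/J.$$
We may therefore work on the event that $n_j:=\sum_{i\in I_j}\omega_i\asymp r$ for all $j$, which holds w.o.p. Conditionally, the $X_i$ are independent, and those in bin $j$ have a common density bounded by $C$. Let $\mathbb E_j$ denote expectation under this density.

For a nonrandom map $\Phi$ from $\mathcal X$ to a Hilbert space, define an operator on $\mathbb R^J$ by
$$S\lambda=\sum_j\lambda_j\sum_{i\in I_j}\omega_i\Phi(X_i).$$
Thus $S^*u$ is the vector of bin sums of $\langle\Phi,u\rangle$. Let $\bar S$ be the conditional mean of $S$. The operator $G=S-\bar S$ has independent centered columns $g_1,\dots,g_J$.

**Lemma 3.** *Let $\Phi$ satisfy (A.2) with $1\le N\le n$.*

*(i) For conditionally nonrandom orthogonal projections $Q$ and $\Pi$,*
$$\|QG\Pi\|^2\prec r\min(\operatorname{rank}Q,N)+r\operatorname{rank}\Pi+N.$$

*(ii) If $N\le J$ and $J\asymp n^\gamma$ with $\gamma>0$, then for all $u$,*
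$$\int\langle\Phi(x),u\rangle^2dx\le\frac Cn|S^*u|^2+O_\prec\big(\sqrt{N/J}\big)|u|^2.$$

*(iii) If $N\ge Jn^\epsilon$ for some $\epsilon>0$ and $\min_j\mathbb E_j|\Phi|^2\ge cN$, then w.o.p. $|S\lambda|^2\ge c'rN|\lambda|^2$ for all $\lambda$.*

**Proof.** (i) For $i\in I_j$, let $\xi_i=\omega_i\{\Phi(X_i)-\mathbb E_j\Phi\}$ and $A_i=Q\xi_i\otimes\Pi e_j$, where $e_j$ is the $j$th coordinate vector. The covariance $\Sigma_j$ of $\Phi$ under $\mathbb E_j$ has norm at most $C$ and trace at most $CN$. Put $m_j=\sum_{I_j}\omega_i^2$, so that $n_j\le m_j\le n_j\log n$. Then
$$\sum_i\mathbb EA_iA_i^*=\sum_jm_j\Pi_{jj}Q\Sigma_jQ,\qquad\sum_i\mathbb EA_i^*A_i=\sum_jm_j\operatorname{tr}(Q\Sigma_j)\,\Pi e_je_j^T\Pi.$$
Their norms are $O_\prec(r\operatorname{rank}\Pi)$ and $O_\prec\{r\min(\operatorname{rank}Q,N)\}$, respectively. Since $\|A_i\|\prec\sqrt N$, the claim follows from (A.1).

(ii) We first show that $\bar S$ nearly has low rank. The $j$th entry of $\bar S^*u$ is $n_j\beta_j^{-1}\int_{q_{j-1}}^{q_j}a_u(y)\,dy$, where
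$$a_u(y)=\int\langle\Phi(x),u\rangle\,\pi(x)f_X(x)f(y\mid x)\,dx.$$
By Assumption 3, $|a_u^{(k)}|\le C_k|u|$. Hence $a_u$ is uniformly within $C_kJ^{-k/2}|u|$ of a piecewise polynomial of degree below $k$ on $\lceil\sqrt J\rceil$ equal intervals. Choose $k$ so that $rJ^{(1-k)/2}\to0$. For large $n$, there is then a projection $\Pi$ of rank at most $C\sqrt J$ with $\|(I-\Pi)\bar S^*\|\le1$. Splitting the cross term in $|\bar S^*u+G^*u|^2$ along $\Pi$ and $I-\Pi$ gives
$$|S^*u|^2\ge\tfrac12|\bar S^*u|^2+\tfrac12|G^*u|^2-2|\Pi G^*u|^2-2|u|^2.\tag{A.3}$$
By (i), $\|G\Pi\|^2\prec rN+r\sqrt J\le2n\sqrt{N/J}$.

Next, $GG^*=\sum_jg_j\otimes g_j$, and (i) gives $|g_j|^2\prec rN$. Truncate each summand at $|g_j|^2\le n^\epsilon rN$. This changes its mean negligibly, because $|g_j|\le Cn\sqrt N$ always. Since $\|\mathbb EGG^*\|\prec n$, inequality (A.1) yields
$$\|GG^*-\mathbb EGG^*\|\prec\sqrt{nrN}+rN\le2n\sqrt{N/J}.$$
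Finally, $n_j^2\ge n_j$ and $m_j\ge n_j$ imply
$$|\bar S^*u|^2+\mathbb E|G^*u|^2\ge\sum_jn_j\mathbb E_j\langle\Phi,u\rangle^2\ge cn\sum_j\beta_j\mathbb E_j\langle\Phi,u\rangle^2\ge c'n\int\langle\Phi,u\rangle^2.$$
Substitution in (A.3) proves (ii).

(iii) Following the usual treatment of independent columns (Vershynin, 2012), we bound the diagonal and off-diagonal parts of $G^*G$ separately. Order the units in bin $j$, and let $T_i$ be the sum of the $\xi$'s preceding $\xi_i$. Then
$$|g_j|^2=\sum_{i\in I_j}|\xi_i|^2+2\sum_{i\in I_j}\langle T_i,\xi_i\rangle.$$
Since $|\mathbb E_j\Phi|\le C$, the first sum has mean at least $crN$. Its deviation from the mean is $O_\prec(\sqrt rN)$.

The second sum is a martingale, and $\max_i|T_i|\prec\sqrt{rN}$ by (A.1). Stop it when $|T_i|$ first exceeds $n^{\epsilon'}\sqrt{rN}$. Up to arbitrarily small powers of $n$, its increments are then at most $\sqrt rN$ and its predictable variation is at most $r^2N$. Freedman's inequality bounds it by $O_\prec(\sqrt rN+r\sqrt N)$. Thus $\min_j|g_j|^2\ge crN$ w.o.p.

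For disjoint $A,B\subset\{1,\dots,J\}$, let $G_A,G_B$ be the corresponding blocks of columns, and let $Q_A$ project onto the range of $G_A$. Part (i) gives $\|G_A\|^2\prec rN$. Applied conditionally on $G_A$, it also gives $\|Q_AG_B\|^2\prec rJ+N\le2rJ$. Hence $\|G_A^*G_B\|\prec r\sqrt{NJ}$.

Now halve $\{1,\dots,J\}$ recursively. Each pair of distinct indices is separated at exactly one node, and nodes at the same depth have disjoint index sets. The off-diagonal part of $G^*G$ therefore has norm at most $\lceil\log_2J\rceil\max\|G_A^*G_B\|\prec rN\sqrt{J/N}$, the maximum being over the splits. It follows that $G^*G\succeq crNI$ w.o.p.

To restore the mean, let $Q$ project onto the range of $\bar S$. By (i), $\|QG\|^2\prec rJ$, and
$$|S\lambda|\ge|(I-Q)G\lambda|\ge|G\lambda|-\|QG\|\,|\lambda|.$$
This proves (iii). □

For the rest of Appendices A and B, impose Assumption 6. Put $t_0=J^{-1/p}$ and $t_*=M^{-1/p}$, so that $t_*\le t_0\le h$ for large $n$. The next proof adapts the scattered-zeros argument of Narcowich et al. (2005), with bin sums replacing point values.

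**Lemma 4.** *For all $f$ with $\|f\|_{C^s}\le1$, there are a nonrandom $f^\circ\in H^\nu$ and a function $v_f\in V$ such that*
$$\|f-f^\circ\|_\infty\le Ct_0^s,\qquad\|f^\circ-v_f\|_{[t_0]}\prec\delta_s.$$
*Consequently, $\|f-v_f\|+\{\mathbb P_n(f-v_f)^2\}^{1/2}\prec\delta_s$.*

**Proof.** Extend $f$ to $\mathbb R^p$ and mollify it at scale $t_0$, using a smooth compactly supported kernel with $\lceil s\rceil$ vanishing moments. The result $f^\circ$ satisfies the first bound and $\|\partial^\alpha f^\circ\|_\infty\le C(1+t_0^{s-|\alpha|})$. Hence
$$\|f^\circ\|_{[h]}\le C\{1+(h/t_0)^\nu t_0^s\}.$$

Let $\widehat gv_f$ be the $\mathcal H$-projection of $\widehat gf^\circ$ onto $\widehat gV$, and let $e$ be the residual. By (2), all bin sums of $e$ vanish. By Lemma 1, $\|e\|_{[h]}\le C\|f^\circ\|_{[h]}$.

Choose $t$ with $t^{-p}=Jn^{-\epsilon}$, where $\epsilon$ is small enough that $t\le h$. Lemma 3(ii) for $\Phi_t$ and Lemma 1(ii) give, w.o.p.,
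$$\|e\|^2\le Cn^{-\epsilon/4}\{\|e\|^2+(t/h)^{2\nu}\|e\|_{[h]}^2\}.$$
Absorb the first term on the right. Since $\epsilon$ is arbitrarily small, $\|e\|\prec(t_0/h)^\nu\|e\|_{[h]}$. Lemma 1(ii) and (iv) now give
$$\|f^\circ-v_f\|_{[t_0]}\prec(t_0/h)^\nu\|f^\circ\|_{[h]}\le C\delta_s.$$
The last assertion follows from Lemma 2. □

**Lemma 5.** *For all $v\in V$, $\|v\|_{[t_*]}\prec\|v\|_n$. Moreover, w.o.p., $\|v\|_n\asymp\|v\|$ on $V$.*

**Proof.** Partition $\mathcal X$ into $N$ equal cubes of side $t$, with $Jn^\epsilon\le N\le CJn^\epsilon$ and $\epsilon$ small. Fix $b\in C_c^\infty((0,1)^p)$ with $0\le b\le1$ and $b=1$ outside a set of small measure. Let $b_l$ be its copy on cube $l$, and put $\Phi=\sqrt N(b_l)_{l\le N}$. Then (A.2) holds. Because the bin densities are bounded, we can choose $b$ so that $\mathbb E_j|\Phi|^2\ge N/2$ for all $j$.

Let $u=\widehat gv$, and let $z$ be its vector of bin sums. Cauchy–Schwarz gives $|z|^2\le Crn\|u\|_n^2$. By Lemma 3(iii), there is $a\in\mathbb R^N$ with $S^*a=z$ and
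$$|a|^2\le C|z|^2/(rN)\le Cr\|u\|_n^2.$$
The function $f=\langle\Phi,a\rangle$ has the same bin sums as $u$, so $u$ is its $\mathcal H$-projection onto $\widehat gV$. Therefore
$$\|v\|_{[h]}\le C\|f\|_{[h]}\le C(h/t)^\nu\sqrt r\,\|v\|_n.$$
Since $\epsilon$ is arbitrarily small and $t_0^{-\nu}\sqrt r=t_*^{-\nu}$, Lemma 1(ii) yields
$$\|v\|_{[t_*]}\le C\|v\|+O_\prec(1)\|v\|_n.$$
By Lemma 2,
$$\big|\|v\|_n^2-\mathbb P(Dv^2)\big|\prec\sqrt{M/n}\,\|v\|_{[t_*]}^2.$$
Here $\mathbb P(Dv^2)\asymp\|v\|^2$, and $M/n$ is of the order of a negative power of $n$. Combining the last two displays proves both claims. □

**Proof of Proposition 1.** Parts (i) and (ii) follow from Lemmas 4 and 5.

For the last statement, the bound $\widehat g\ge c$ uses only $K(0)>0$ in place of the Fourier condition. Put $a=f\pi f_X1_{\mathcal X}$. Since $h\to0$ and $nh^p\to\infty$, we have $\|f\widehat g-K_h*a\|=o_p(1)$. The map $\Phi(x)=K_h(\cdot-x)\in L_2(\mathcal X)$ satisfies (A.2) with $N=h^{-p}$.

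Let $e$ be the $L_2$-residual of $f\widehat g$ on $\widehat gV$. Then $S^*e=0$, so Lemma 3(ii) gives
$$\|e\|^2=\int ef\widehat g=\int a(x)\langle\Phi(x),e\rangle\,dx+o_p(1)\|e\|=o_p(1)\|e\|.$$
Dividing $e$ by $\widehat g$ completes the proof. □

## B Proofs of Theorems 1–3

Put $\kappa=p/(2\nu)<1/2$, so that $M=J^{1-\kappa}n^\kappa$.

**Lemma 6.** *If $\gamma\le1-p/\nu$, then for some $c>0$ there are, w.o.p., weights $\widetilde w_i$ satisfying (1) with $\max_{D_i=1}|\widetilde w_i-w(X_i)|\le n^{-c}$.*

**Proof.** Partition $\mathcal X$ into $N\asymp n^{1-\epsilon}$ equal cubes $A$ of side $t$. Let $\varphi_A$ be a basis of the polynomials of degree below $\nu$ on $A$, extended by zero, with $N\int\varphi_A\varphi_A^T=I$ and $|\varphi_A|\le C$. Bernstein's inequality gives, simultaneously for all $A$,
$$\Gamma_A:=N\mathbb P_n(D\varphi_A\varphi_A^T)\succeq cI,\qquad N\mathbb P_n1_A\le C,\qquad z_A:=N\mathbb P_n\{(1-Dw)\varphi_A\}\prec n^{-\epsilon/2}.$$
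The weights $w'=w+\sum_A\varphi_A^T\Gamma_A^{-1}z_A$ balance every $\varphi_A$ exactly, and $\|w'-w\|_\infty\prec n^{-\epsilon/2}$.

By the Bramble–Hilbert lemma, $v\in H^\nu$ is uniformly within $Ct^{\nu-p/2}|v|_{H^\nu(A)}$ of such a polynomial on $A$, where $|\cdot|_{H^\nu}$ is the top-order seminorm. Summing over cubes and using Lemma 5, we get for all $v\in V$
$$|\mathbb P_n\{(Dw'-1)v\}|\le Ct^\nu|v|_{H^\nu(\mathcal X)}\prec(M/N)^{\nu/p}\|v\|_n.$$
Let $e\in V$ represent this functional in $\langle\cdot,\cdot\rangle_n$. Then $\widetilde w=w'-e$ satisfies (1). Since $M/n=r^{-(1-\kappa)}$ and $r\ge cn^{p/\nu}$, Lemmas 1(i) and 5 give
$$\|e\|_\infty\prec\sqrt M\,(M/N)^{\nu/p}\le Cn^{\kappa-1/2+\epsilon\nu/p}.$$
The exponent is negative for small $\epsilon$. □

**Proof of Theorem 1.** By Lemma 6, the feasible set contains $\widetilde w$, which is interior to $\mathcal W$. Strong convexity gives existence and uniqueness of $\widehat w$. Since $\widehat w$ is optimal and $\widehat w-\widetilde w$ is orthogonal to $V$, every $v\in V$ satisfies
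$$c\|\widehat w-\widetilde w\|_n^2\le-\langle\phi'(\widetilde w),\widehat w-\widetilde w\rangle_n=-\langle\phi'(\widetilde w)-v,\widehat w-\widetilde w\rangle_n.$$
Hence, w.o.p.,
$$\|\widehat w-w\|_n\le C\inf_{v\in V}\|\phi'(w)-v\|_n+Cn^{-c}.\tag{B.1}$$
For any fixed smooth $f$, Lemma 4 and the law of large numbers bound the infimum by $C\|\phi'(w)-f\|+o_p(1)$. Smooth functions are dense in $L_2$, so $\|\widehat w-w\|_n=o_p(1)$.

Finally, $|\widehat F(y)-\mathbb P_n\{Dw1(Y\le y)\}|\le\|\widehat w-w\|_n$. The Glivenko–Cantelli theorem gives uniform consistency. □

**Proof of Theorem 2.** Let $\rho_n=\delta_s+\sqrt{M/n}$. By (3), $\gamma\le1/2-\kappa$, so the exponent of $M$ is at most $1/2-\kappa/2+\kappa^2<1/2$. Together with the lower bounds in (3), this shows that for some $c>0$ and large $n$,
$$M\le n^{1/2-c},\qquad\rho_n\le n^{-1/4-c}.\tag{B.2}$$

We first locate the weights by the usual dual argument (Chan et al., 2016; Wang and Zubizarreta, 2020). Let $m=\phi'(w)\in C^s$. The function $\ell=(\phi')^{-1}$ is smooth, with $\ell'\ge c$, on a neighborhood of $\phi'([1,1/c_0])$. Let $\phi^*$ be an antiderivative of $\ell$. Take $m^\circ$ and $v_m$ from Lemma 4, and define
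$$\mathcal B=\{v\in V:\|v-v_m\|_n\le n^\epsilon\rho_n\}.$$
By Lemmas 1(i), 4 and 5, $\|v-m\|_\infty\prec n^\epsilon\sqrt M\rho_n$ on $\mathcal B$. For small $\epsilon$, this tends to zero by (B.2).

Thus $\Lambda(v)=\mathbb P_n\{D\phi^*(v)-v\}$ is defined on $\mathcal B$, and its second derivative in a direction $e\in V$ is at least $c\|e\|_n^2$. By Lemmas 2, 4 and 5, its first derivative at $v_m$ is
$$\langle\ell(v_m)-w,e\rangle_n+\mathbb P_n\{(Dw-1)e\}\prec\rho_n\|e\|_n.$$
Hence $\Lambda>\Lambda(v_m)$ on the boundary of $\mathcal B$ w.o.p., and $\Lambda$ has an interior minimizer $\widehat v$.

The first-order condition says that $\ell(\widehat v)$ satisfies (1). Since $\phi'(\ell(\widehat v))=\widehat v\in V$, convexity shows that these weights solve Step 2. As $\epsilon$ is arbitrarily small,
$$\widehat w=\ell(\widehat v),\qquad\|\widehat v-m^\circ\|_{[t_*]}+\|\widehat v-m\|_n+\|\widehat w-w\|_n\prec\rho_n,\qquad\|\widehat w-w\|_\infty\prec\sqrt M\rho_n.$$

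Next, use the identity
$$\widehat F(y)-F(y)-\mathbb P_n\psi(y,\cdot)=\mathbb P_n\{D(\widehat w-w)R_y\}+\mathbb P_n\{(D\widehat w-1)F_y\}=:E_1(y)+E_2(y).\tag{B.3}$$
Taylor's theorem gives
$$E_1(y)=\mathbb P_n\{DR_y\ell'(m)(\widehat v-m^\circ)\}+\mathbb P_n\{DR_y\ell'(m)(m^\circ-m)\}+O(\|\widehat v-m\|_n^2).$$
Lemma 2 with $t=t_*$ bounds the first term by $O_\prec(\sqrt{M/n}\,\rho_n)$. That lemma holds for all functions at once, so the dependence of $\widehat v$ on the outcomes is harmless. Lemma 2 with $t=1$ and $v=1$ bounds the second term by $O_\prec(\delta_s/\sqrt n)$. Thus $\sup_y|E_1(y)|\prec\rho_n^2$.

For $E_2$, let $F_y^\circ$ and $v_y$ be the approximations to $F_y$ from Lemma 4. Because $v_y$ is balanced,
$$E_2(y)=\langle\widehat w-w,F_y-v_y\rangle_n+\mathbb P_n\{(Dw-1)(F_y^\circ-v_y)\}+\mathbb P_n\{(Dw-1)(F_y-F_y^\circ)\}.$$
By Lemmas 2 and 4, the three terms are $O_\prec(\rho_n\delta_s)$, $O_\prec(\sqrt{J/n}\,\delta_s)$ and $O_\prec(\delta_s/\sqrt n)$. These bounds hold simultaneously on a $y$-grid of mesh $1/n$. Since $E_2$ is Lipschitz in $y$ with a bounded constant, $\sup_y|E_2(y)|\prec\rho_n^2$.

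This proves (4), and (B.2) makes the remainder $o_p(n^{-1/2})$. The function $\psi_d(y,\cdot)$ is a linear combination of bounded families that are monotone and right-continuous in $y$. The class is therefore Donsker, and weak convergence follows. □

**Proof of Theorem 3.** The bootstrap multiplicities are independent of the data, and $\max_i\omega_i\le\log n$ with probability tending to one. The preceding proof is uniform over such $\omega$. Subtracting the expansions for the bootstrap and original samples gives
$$\sqrt n\{\widehat F_d^b(y)-\widehat F_d(y)\}=\frac1{\sqrt n}\sum_i(\omega_i-1)\psi_d(y,\mathbf Z_i)+o_p(1)$$
uniformly in $y$, under the joint law. By Markov's inequality, the remainder is also conditionally negligible in probability. The bootstrap central limit theorem for Donsker classes (van der Vaart and Wellner, 1996, Theorem 3.6.1) completes the proof. □

## C Proofs of Theorem 4, Proposition 2 and Theorem 5

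**Proof of Theorem 4.** Let $\mathcal D=\frac12\sum_{k,l}(\int x_kx_lK)\,\partial_k\partial_l$. Choose a nonzero $\theta\in C_c^\infty((0,1)^p)$ with $\int\theta=0$ and $|\theta|\le1/2$. Taking Fourier transforms shows that $\mathcal D\theta$ is not a multiple of $\theta$. Let $\chi$ be its $L_2$-residual on $\theta$, scaled so that $|\chi|\le1/2$. Then
$$\int\chi=\int\chi\theta=0,\qquad\int\chi\,\mathcal D\theta\ne0.$$
Set
$$f_X=1+\chi/2,\qquad\pi=1/(2+\chi),\qquad f_1(y\mid x)=1+\theta(x)(2y-1),\qquad f_0(y\mid x)=1,$$
with $Y(0),Y(1),D$ independent given $X$. Then $\pi f_X=1/2$, $F_y=y+(y^2-y)\theta$ and $F(y)=y$. In bin $j$, the covariate has density $1+b_j\theta$, where $b_j=(2j-1)/J-1$.

*The balanced space.* Put $N=h^{-p}$, $\sigma=\sqrt{N/(nJ)}$ and
$$\vartheta=h^2+\sqrt{J/N}+\sqrt{N/n},$$
which is at most a negative power of $n$. The elements of $\widehat gV$ are
$$u_\lambda=\frac1n\sum_j\lambda_j\sum_{i\in I_j}K_h(\cdot-X_i)=a_\lambda K_h*1_{\mathcal X}+c_\lambda K_h*\theta+\xi_\lambda,$$
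where $a_\lambda=\sum_jn_j\lambda_j/n$, $c_\lambda=\sum_jn_jb_j\lambda_j/n$, and $\xi_\lambda$ is conditionally centered.

The map $\Phi(x)=K_h(\cdot-x)$ satisfies (A.2) both in $L_2(\mathcal X)$ and in $\mathcal H$, and $\|\Phi(x)\|^2\ge cN$. Apply Lemma 3(iii) in $L_2$, Lemma 3(i) in $\mathcal H$, and Lemma 3(i) in $L_2$ with a rank-one $Q$. For all $\lambda$, and for each fixed $k\in L_2$, this gives
$$\|u_\lambda\|\ge c\sigma|\lambda|,\qquad\|\xi_\lambda\|_{[h]}\prec\sigma|\lambda|,\qquad\int k\,\xi_\lambda\prec\frac{|\lambda|}{\sqrt n}=\sqrt{J/N}\,\sigma|\lambda|.\tag{C.1}$$

The functions $K_h*1_{\mathcal X}$ and $K_h*\theta$ have bounded $\|\cdot\|_{[h]}$ norms, and they converge in $L_2$ to the linearly independent functions $1$ and $\theta$. Hence $|a_\lambda|+|c_\lambda|\prec\|u_\lambda\|$, and so $\|v\|_{[h]}\prec\|v\|$ on $V$. By Lemma 2, $\|v\|_n\asymp\|v\|$ on $V$ w.o.p.

Now $\widehat g=u_{\mathbf 1}$, with $a_{\mathbf 1}=1/2+O_\prec(n^{-1/2})$ and $c_{\mathbf 1}\prec n^{-1/2}$. For small $h$, $K_h*1_{\mathcal X}=1$ on the supports of $\theta$ and $\chi$. Thus $\|\chi(1-2\widehat g)\|\prec\sqrt{N/n}$. Since $\mathbb P\{(1-2D)f\}=\frac12\int\chi f$, Lemma 2 gives, for all $f\in H^\nu$,
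$$\mathbb P_n\{(1-2D)f\}=\int\chi\,\widehat gf+O_\prec\big(\sqrt{N/n}\big)\|f\|_{[h]}.\tag{C.2}$$

*Part (i).* The quadratic solution $\widehat w$ is the element of $V$ that represents $v\mapsto\mathbb P_nv$. Hence $e=\widehat w-2\in V$ satisfies $\langle e,v\rangle_n=\mathbb P_n\{(1-2D)v\}$ on $V$. We have $K_h*\theta=\theta+h^2\mathcal D\theta+O(h^3)$ uniformly, so (C.1) gives
$$\int\chi u_\lambda\prec\big(h^2+\sqrt{J/N}\big)\|u_\lambda\|.$$
Taking $f=e$ in (C.2) yields $\|e\|_n\prec\vartheta$, and therefore also $\|e\|_{[h]}\prec\vartheta$. This proves (i).

*Part (ii).* Here $\sqrt{N/n}\le Ch^2$, and so $\sqrt{J/n}\le C\vartheta h^2$. Choose $\lambda_j$ proportional to $b_j-\sum_kn_kb_k/\sum_kn_k$, scaled so that $c_\lambda=1/2$. Then $a_\lambda=0$. Since $J\ge2$ and $n_j\asymp r$, we also have $|\lambda|\le C\sqrt J$.

For $f=u_\lambda/\widehat g-\theta$,
$$\widehat gf=\tfrac12(K_h*\theta-\theta)+\xi_\lambda-\theta\xi_{\mathbf 1}+O_\prec(n^{-1/2}),$$
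with the remainder measured in $\|\cdot\|_{[h]}$. By (C.1),
$$\|f\|_{[h]}\prec h^2,\qquad\int\chi\,\widehat gf=\tfrac12h^2\int\chi\,\mathcal D\theta+o_p(h^2).$$
Since $\theta+f\in V$ is balanced, (C.2) gives
$$\mathbb P_n\{(D\widehat w-1)\theta\}=\mathbb P_n\{(1-2D)f\}-\langle e,f\rangle_n=\tfrac12h^2\int\chi\,\mathcal D\theta+o_p(h^2).$$
Lemma 2 shows that $\mathbb P_n(D\widehat wR_y)\prec n^{-1/2}+\vartheta\sqrt{N/n}$, which is $o_p(h^2)$. Also $\mathbb P_n\theta=o_p(h^2)$ and $\mathbb P_n(D\widehat w)=1$. Therefore
$$\widehat F(y)-y=\mathbb P_n(D\widehat wR_y)+(y^2-y)\,\mathbb P_n(D\widehat w\theta)=b_0\,y(1-y)h^2+o_p(h^2),$$
where $b_0=-\frac12\int\chi\,\mathcal D\theta$.

*Part (iii).* Bernstein's inequality on a polynomial grid in $x$ bounds each centered bin sum of kernels, in the supremum norm, by $O_\prec(\sqrt{rN}+N)$. If $J=O(\log n)$, it follows that $\|\xi_\lambda\|_\infty\prec\sigma|\lambda|$. Hence $\|v\|_\infty\prec\|v\|$ on $V$, and $\|e\|_\infty\prec\vartheta$. The weights $2+e$ are thus positive w.o.p., so they also solve the sign-restricted problem. □

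**Proof of Proposition 2.** With probability tending to one, the original and bootstrap weights are positive, so the estimates are distribution functions. Each $f_d$ is continuous and positive on $[0,1]$. The quantile map into $\ell^\infty([a,b])$ is therefore Hadamard differentiable at $F_d$, tangentially to continuous functions, with derivative $g\mapsto-(g/f_d)\circ Q_d$. The process $\mathbb F$ has continuous paths. Apply the delta method and its bootstrap version (van der Vaart and Wellner, 1996, Section 3.9) to Theorems 2 and 3. □

**Proof of Theorem 5.** The placebo outcome satisfies Assumption 3. Hence Lemma 4 and Theorem 1 apply to its balanced space and weights, and $\|\widehat w-w\|_n=o_p(1)$. Identity (B.3) remains valid for the actual outcome.

Lemma 4 holds simultaneously over a Hölder ball. Balance and Cauchy–Schwarz therefore give
$$\sup_y|E_2(y)|\le\{\mathbb P_n(D\widehat w-1)^2\}^{1/2}\sup_y\{\mathbb P_n(F_y-v_y)^2\}^{1/2}\prec\delta_s.$$
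The lower bounds on $\gamma$ imply $\delta_s\le n^{-1/2-c}$ for some $c>0$.

For $E_1$, condition on all $(X_i,D_i,U_i)$. The numbers $a_i=D_i\{\widehat w_i-w(X_i)\}$ are then fixed, and the terms $a_iR_y(\mathbf Z_i)$ are independent and centered. Introduce independent random signs $\varepsilon_i$. Symmetrization, followed by Doob's inequality with the units ordered by $Y_i$, gives the conditional bound
$$\mathbb E\sup_y|E_1(y)|\le\frac2n\,\mathbb E\sup_y\Big|\sum_i\varepsilon_ia_i1(Y_i\le y)\Big|\le\frac4{\sqrt n}\|\widehat w-w\|_n.$$
Thus both remainders in (B.3) are $o_p(n^{-1/2})$. Weak convergence follows as in Theorem 2.

Finally, taking $v=0$ in (B.1) bounds $\|\widehat w-w\|_n$ by a constant. The w.o.p. bounds depend on $\pi$ and $f_X$ only through the constants in Assumptions 1 and 2. This gives the uniform $\sqrt n$ rate stated in Remark 3. □
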